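\documentclass[conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Degrees of the Graph Covers that Realize Pseudocodewords of Codes over $\ff_q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
The matrix of a graph-cover pseudocodeword counts the nonzero symbols that lie
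above each position of the code. It does not record the degree of the cover,
which is at least the largest column sum $\Delta$. Skachek realizes every
ternary pseudocodeword matrix in degree $3\Delta-2$. Over a prime field
$\ff_q$, the corresponding greedy bound is about $q\Delta$.

We show that degree $O(\Delta\log^3 q\,(\log\log q)^2)$ suffices for every
pseudocodeword matrix of every parity-check matrix over $\ff_q$. In the worst
case, degree $\Omega(\Delta\log q/\log\log q)$ is necessary, and
$\Omega(\Delta\log q)$ is necessary if $q$ is prime. Thus the radius within
which the fundamental cone and the fundamental polytope always coincide is
inverse polylogarithmic in $q$. For ternary codes, the optimal bound on the
degree is $\lfloor 5\Delta/3\rfloor$.
\end{abstract}

\section{Introduction}

An iterative decoder sees only the local structure of a Tanner graph, and this
structure is shared by all finite covers of the graph. The codewords of these
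covers are called \emph{graph-cover pseudocodewords}~\cite{VK}. After
normalization by the degree of the cover, they describe the feasible region of
the linear-programming (LP) decoder, over both binary and nonbinary
alphabets~\cite{FWK},~\cite{FSBG}.

A pseudocodeword is summarized by a matrix that counts the nonzero symbols
above each position. These matrices were characterized through the
\emph{fundamental cone} by Koetter et al.\ for $\ff_2$~\cite{KLVW}, and by
Skachek for $\ff_3$~\cite{Skachek}. If the largest column sum of the matrix is
$\Delta$, then any cover realizing it has degree at least $\Delta$. The
construction in~\cite{Skachek} uses degree $3\Delta-2$, and an example there
notes that a smaller cover would do. This raises the question of how large the
cover really has to be. The factor $3$ is the largest length of a minimal
zero-sum sequence over $\ff_3$, and over a prime field $\ff_q$ this length
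is~$q$. Must the degree grow linearly with the size of the field?

Inequalities for the cone and the polytope over prime fields were studied
in~\cite{KM} and~\cite{RH}. The ternary single-check polytope and its lattice
points were described in~\cite{DV}, in the language of phylogenetics. The
minimal cover degree of an individual binary LP pseudocodeword was considered
in~\cite{Axvig}. For general $q$, we know of no earlier bound in terms of
$\Delta$ that improves on greedy coloring, and of no earlier proof that the
factor must grow with $q$ at all.

In this work, we show that the worst-case factor is polylogarithmic. It is
$O(\log^3 q\,(\log\log q)^2)$ and $\Omega(\log q/\log\log q)$ for all fields,
and it is $\Omega(\log q)$ for prime fields. In fixed characteristic, the lower
bound matches the greedy bound up to a factor $O(\log\log q)$. For prime
fields, we do not determine the exponent of $\log q$. We also deduce
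from~\cite{DV} that $3\Delta-2$ can be replaced by
$\lfloor5\Delta/3\rfloor$, which is optimal.

\section{Definitions and Settings}

Let $\ff=\ff_q$, where $q=p^\nu$ and $p$ is prime. Logarithms are to base two,
and
\[
L=\max\{2,\lceil\log q\rceil\}.
\]
Let $\bH$ be an $m\times n$ parity-check matrix over $\ff$. Its Tanner graph
joins variable $i$ to check $j$ by an edge labeled $H_{j,i}$ whenever
$H_{j,i}\ne0$. An \emph{$M$-cover}, or cover of degree $M$, has $M$ copies of
each vertex. It replaces each edge by a perfect matching between the copies of
its ends, with the same label. Covers need not be connected.

A \emph{graph-cover pseudocodeword} labels the variable copies by elements of
$\ff$ so that all check copies are satisfied. Its \emph{pseudocodeword matrix}
is $\bF=(f_i^{(\alpha)})$, where $f_i^{(\alpha)}$ is the number of copies of
variable $i$ with label $\alpha\in\ff^*$. The matrix $\bF/M$ is called
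\emph{normalized}. The \emph{fundamental polytope} $\cP(\bH)$ is the closure of
the set of normalized matrices. The \emph{fundamental cone} $\cK(\bH)$ is the
closure of the set of their nonnegative multiples.

\begin{definition}
For a nonnegative matrix $\bF$, let
\[
\Delta(\bF)=\max_i\sum_{\alpha\in\ff^*}f_i^{(\alpha)} .
\]
For a nonzero pseudocodeword matrix $\bF$ of $\bH$, let $M(\bF)$ be the least
degree of a cover in which it occurs. Put
\[
\gamma_q=\sup\frac{M(\bF)}{\Delta(\bF)},
\]
where the supremum is over all $\bH$ over $\ff_q$ and all such $\bF$.
\end{definition}

The quantity $\Delta(\bF)$ is denoted by $M'$ in~\cite{Skachek}.

It is convenient to restate the problem without graphs. An \emph{entry} is an
object that has a position and a value in $\ff^*$. Distinct entries may agree
in both. Two distinct entries \emph{clash} if they have the same position. For
a set $E$ of entries, $\sigma(E)$ is the sum of their values, and the
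\emph{load} of $E$ is the largest number of entries with a common position.

\begin{definition}
A \emph{word} is a nonempty set $w$ of entries that has no clashes and
satisfies $\sigma(w)=0$. A \emph{decomposition} of $E$ is a partition of $E$
into words.
\end{definition}

Given a nonnegative integer matrix $\bF$ and a check $j$, let $E_j$ consist of
$f_i^{(\alpha)}$ entries of position $i$ and value $H_{j,i}\alpha$, for every
$\alpha\in\ff^*$ and every $i$ with $H_{j,i}\neq0$. The load of $E_j$ is at
most $\Delta(\bF)$.

\begin{lemma}\label{lem:words}
The matrix $\bF$ occurs in an $M$-cover if and only if $M\ge\Delta(\bF)$ and
every $E_j$ has a decomposition into at most $M$ words.
\end{lemma}

\begin{IEEEproof}
In a labeled cover, the nonzero terms in the equation of a copy of check $j$
form a word or the empty set. These words partition $E_j$.

Conversely, label the $M$ copies of variable $i$ according to column $i$ of
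$\bF$, and fill up with zeros. Assign the words of $E_j$ to distinct copies of
check $j$. For each edge $\{i,j\}$, join the nonzero copies of variable $i$ to
the check copies that hold the corresponding entries. Words have no clashes, so
this is a matching. Complete it to a perfect matching arbitrarily.
\end{IEEEproof}

\begin{example}
The running example of~\cite{Skachek} is
\[
\bH=\begin{pmatrix}1&2&2&1\\2&0&1&2\end{pmatrix},\qquad
\bF=\begin{pmatrix}2&2&2&2\\2&2&0&0\end{pmatrix}
\]
over $\ff_3$. Write words as vectors. Then $E_1$ decomposes into two copies
each of $(1\,2\,2\,1)$ and $(2\,1\,0\,0)$, and $E_2$ into two copies each of
$(2\,0\,1\,0)$ and $(1\,0\,0\,2)$. Hence $M(\bF)=\Delta(\bF)=4$, whereas
$3\Delta(\bF)-2=10$.
\end{example}

Put $D=\nu(p-1)+1$, so that $D\le q$. By Olson's theorem~\cite{Olson}, every
sequence of $D$ elements of $\ff$ has a nonempty subsequence with sum zero.
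Therefore, every word splits into words with at most $D$ entries. This gives
the greedy bound.

\begin{lemma}\label{lem:greedy}
Every nonzero pseudocodeword matrix satisfies
$M(\bF)\le D(\Delta(\bF)-1)+1$.
\end{lemma}

\begin{IEEEproof}
Decompose $E_j$ into words with at most $D$ entries. Each of them clashes with
at most $D(\Delta(\bF)-1)$ others. Color the words greedily so that clashing
words get different colors, and merge each color class into one word.
\end{IEEEproof}

For $q=3$, this is the degree $3\Delta-2$ of~\cite{Skachek}.

\section{Binary and Ternary Codes}

For the two smallest fields, the exact answer follows from known results. Over
$\ff_2$, every word splits into pairs, which are the edges of a multigraph on
the positions. By Shannon's theorem~\cite{Shannon}, a loopless multigraph of
maximum degree $\Delta$ has a proper edge coloring with
$\lfloor3\Delta/2\rfloor$ colors. Hence
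$M(\bF)\le\lfloor3\Delta(\bF)/2\rfloor$.

Over $\ff_3$, we use the following result of Dinu and Vodi\v{c}ka. Put
$u_0=(1,2)$, $u_1=(1,-1)$ and $u_2=(-2,-1)$.

\begin{theorem}[{\cite[Theorems 1.1, 2.2 and 2.3]{DV}}]\label{thm:DV}
Let $E$ have $f_i^{(\alpha)}$ entries of position $i\in\{1,\dots,n\}$ and value
$\alpha\in\ff_3^*$, where $n\ge3$. Suppose that $\sigma(E)=0$ and that the load
is at most $M$. Then $E$ decomposes into at most $M$ words if and only if
\begin{equation}\label{eq:DV}
\sum_{i=1}^n\big\langle u_{a_i},(f_i^{(1)},f_i^{(2)})\big\rangle\ge-3kM
\end{equation}
for all integers $k\ge0$ and all $a\in\{0,1,2\}^n$ with $\sum_i a_i=3k+2$, and
the same holds with $f^{(1)}$ and $f^{(2)}$ interchanged.
\end{theorem}

\begin{proposition}\label{prop:small}
Fix an integer $\Delta\ge1$. Over all $\bH$ and all pseudocodeword matrices
with $\Delta(\bF)=\Delta$, the largest value of $M(\bF)$ is
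$\lfloor3\Delta/2\rfloor$ for $q=2$, and $\lfloor5\Delta/3\rfloor$ for $q=3$.
In particular, $\gamma_2=3/2$ and $\gamma_3=5/3$.
\end{proposition}

\begin{IEEEproof}
Let $q=3$, and apply Theorem~\ref{thm:DV} to $E_j$, adding empty positions if
necessary. The inequalities with $k=0$ do not involve $M$, so they hold because
$E_j$ has a decomposition. Let $k\ge1$. The left side of~\eqref{eq:DV} is at
least $-(3k+2)\Delta$. It is divisible by $3$, since $\sigma(E_j)=0$ and every
$u_a$ is congruent to $(1,2)$ modulo $3$. Hence it is at least
\[
-3k\Delta-3\lfloor2\Delta/3\rfloor\ge-3k\lfloor5\Delta/3\rfloor .
\]
The interchanged inequalities follow in the same way.

For sharpness, let $q\in\{2,3\}$ and $M=\lfloor(2q-1)\Delta/q\rfloor$. Take the
all-ones check of length $2q-1$, and a set of $qM$ entries of value $1$ with
load $\Delta$. List the entries by position and deal them cyclically into $M$
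sets. Since $M\ge\Delta$, this is a decomposition. Any word formed from these
entries has exactly $q$ of them, so there is no smaller decomposition.
\end{IEEEproof}

\section{$q$-ary Codes}

\subsection{Reducing the number of words}

We show that a long decomposition can always be shortened. Each word is cut
into $r$ parts with equal sums and a short residue. We then find $r$ groups of
words whose residues do not clash within a group and have the same total. Each
new word consists of the residues of one group, together with one part from
every old word involved.

We use three known tools.
\begin{itemize}
\item \emph{The sunflower bound} (\cite[Theorem 1]{BCW}, building
on~\cite{ALWZ}). There is a constant $C_0\ge4$ such that, for all $r,k\ge2$,
any family of at least $(C_0r\log k)^k$ distinct $k$-sets has $r$ members whose
pairwise intersections are all equal.
\item \emph{Haxell's theorem}~\cite{Haxell1}. If the vertices of a graph of
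maximum degree at most $\delta$, $\delta\ge1$, are partitioned into classes of
size at least $2\delta$, then some independent set meets every class.
\item \emph{The Lov\'asz local lemma}~\cite{AS}. Suppose that each of finitely
many events has probability at most $x$ and is mutually independent of all but
at most $y-1$ of the others. If $\mathrm{e}xy\le1$, then with positive
probability none of them occurs.
\end{itemize}
Fix the parameters
\[
d=24L,\qquad r=7d,\qquad K=C_0\,rL\log L .
\]

The use of sunflowers to produce equal sums, as in the next lemma, is a device
of Erd\H{o}s and S\'ark\"ozy~\cite{ES}.

\begin{lemma}\label{lem:equal}
Let the elements of a finite set $X$ have values in $\ff$, and let
$2\le k\le L$. If $\cS$ is a family of at least $q(K/k)^k$ distinct $k$-subsets
of $X$, then there are $r$ disjoint nonempty sets with equal sums, each
contained in a member of $\cS$.
\end{lemma}

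\begin{IEEEproof}
At least $(K/k)^k\ge(C_0r\log k)^k$ members of $\cS$ have the same sum. Choose
$r$ of them by the sunflower bound, and remove their common intersection.
\end{IEEEproof}

\begin{definition}
A \emph{bundle} in a word is a collection of $r$ disjoint nonempty subsets with
equal sums. These subsets are its \emph{pieces}.
\end{definition}

\begin{lemma}\label{lem:cut}
Every word $w$ can be partitioned into bundles and a \emph{residue} $R_w$ with
$|R_w|<2K$. The bundles can be given integer \emph{levels} $j\ge1$ such that:
\begin{enumerate}
\item the bundles of level $j$ contain fewer than $2^{j+1}K$ entries in total;
\item a piece of level $j$ has at most $2L/j$ entries if $j<L$, and at most two
entries if $j\ge L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Start with $R=w$. While $|R|\ge2K$, choose $j$ with
$2^jK\le|R|<2^{j+1}K$, and put $k=\max\{2,\lceil L/j\rceil\}$. Then
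\[
\binom{|R|}{k}\ge2^{jk}(K/k)^k\ge q(K/k)^k .
\]
Lemma~\ref{lem:equal} gives a bundle in $R$ whose pieces have at most $k$
entries. Give it level $j$ and remove it from $R$. The final set $R$ is the
residue.
\end{IEEEproof}

Fix such a partition for each word $w$. Let $z_w$ be the sum of the values
obtained by taking one piece from each bundle of $w$. It does not depend on the
pieces taken. Since $\sigma(w)=0$,
\begin{equation}\label{eq:residue}
\sigma(R_w)=-rz_w .
\end{equation}
A clash is called \emph{residual} if at least one of its two entries lies in a
residue.

\begin{lemma}\label{lem:select}
Let $\cW$ be a decomposition of a set of load at most $\Delta$, where
$1\le\Delta\le12L$. Suppose that $|\cW|\ge384K^2\Delta/d$. Then there is
$U\subseteq\cW$ with $|U|\ge9K$ such that, counting only clashes between words
of $U$,
\begin{enumerate}
\item every piece takes part in at most $d$ clashes;
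\item every word takes part in at most $d$ residual clashes.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put
\[
\varepsilon=\frac{d}{32K}=\frac1{224\,C_0L\log L},\qquad
\pi=\frac{\varepsilon}{\Delta}.
\]
Select each word independently with probability $\pi$. The expected number of
selected words is $\pi|\cW|\ge12K$. We discard selected words of two kinds.

A word is of the first kind if, for some $j<L$, it has an entry of level $j$
that clashes with at least $2j$ entries of selected words. The entries at one
position lie in distinct words. So for a fixed entry, given that its word is
selected, this event has probability at most
$(\Delta\pi)^{2j}=\varepsilon^{2j}$. Hence a selected word is of the first kind
with probability at most
\[
\sum_{j\ge1}2^{j+1}K\varepsilon^{2j}\le8K\varepsilon^2
=\frac{d\varepsilon}{4}<\frac18 .
\]

A word is of the second kind if it takes part in more than $d$ residual clashes
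with selected words. There are at most $2K\Delta|\cW|$ residual clashes in all,
and each has both its words selected with probability $\pi^2$. So the expected
number of selected words of the second kind is at most
\[
\frac2d\cdot2K\Delta|\cW|\,\pi^2=\frac{\pi|\cW|}{8}.
\]

Thus, for some outcome, the set $U$ of remaining words has size at least
$\frac34\pi|\cW|\ge9K$. Property 2 holds by construction. A piece of level
$j<L$ takes part in at most $(2L/j)\cdot2j\le d$ clashes. A piece of level
$j\ge L$ takes part in at most $2\Delta\le d$ clashes.
\end{IEEEproof}

The next lemma will distribute the pieces. It is a version of Haxell's bound on
the strong chromatic number~\cite{Haxell2} with a few forbidden assignments.
The proof adapts the exchange argument of Aharoni, Berger and Ziv~\cite{ABZ}.

\begin{lemma}\label{lem:color}
Let $\Gamma$ be a graph of maximum degree at most $d$, whose vertices are
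partitioned into independent classes of size $r$. In each class, let at most
$d$ pairs (vertex, color) be forbidden. Then $\Gamma$ has a proper coloring
with colors $1,\dots,r$ that uses each color once in each class and uses no
forbidden pair.
\end{lemma}

\begin{IEEEproof}
Take any bijection from a class to the colors. Each forbidden pair occurs in
only one of its $r$ cyclic shifts, so some shift uses no forbidden pair. Among
all colorings that are bijective on each class and use no forbidden pair, let
$\chi$ have the fewest monochromatic edges. Suppose that some edge has both
ends of color $c$.

Let $x_B$ be the vertex of color $c$ in the class $B$. Call
$y\in B\setminus\{x_B\}$ a \emph{candidate} if no neighbor of $x_B$ has color
$\chi(y)$, and neither $(y,c)$ nor $(x_B,\chi(y))$ is forbidden. Each class has
at least $r-1-2d\ge4d$ candidates.

Form an auxiliary graph on the candidates. Join $y\in B$ to $y'\in B'$ if they
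are adjacent in $\Gamma$. Also join them if $\chi(y)=\chi(y')$ and
$x_B,x_{B'}$ are adjacent in $\Gamma$. This graph has maximum degree at most
$2d$. By Haxell's theorem, it has an independent set with one vertex $y_B$ in
each class $B$.

Exchange the colors of $x_B$ and $y_B$ in every class. No forbidden pair is
created. The vertices of color $c$ are now the $y_B$, and they are independent
in $\Gamma$. The new color of $x_B$ is not $c$. It differs from the color of
each unchanged neighbor, because $y_B$ is a candidate. It differs from the new
color of each neighbor $x_{B'}$, by the second rule for auxiliary edges. So no
monochromatic edge meets a recolored vertex, and the number of monochromatic
edges has decreased. This contradicts the choice of $\chi$.
\end{IEEEproof}

\begin{lemma}\label{lem:reduce}
Let $E$ have load at most $\Delta$, where $1\le\Delta\le12L$. If $E$ has a
decomposition, then it has one with fewer than $384K^2\Delta/d$ words.
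\end{lemma}

\begin{IEEEproof}
Let $\cW$ be a decomposition with the fewest words. Suppose that the bound
fails, and take $U$ from Lemma~\ref{lem:select}.

Call two words of $U$ \emph{compatible} if their residues do not clash. Each
word is incompatible with at most $d$ others. Form disjoint compatible pairs
for as long as possible. At most $d+1\le K$ words remain, so we obtain a set
$X$ of at least $4K$ pairs. Give the pair $\{w,w'\}$ the value $z_w+z_{w'}$.

Let $\cS$ consist of the $L$-subsets of $X$ whose $2L$ words are pairwise
compatible. Choosing one pair rules out at most $2d+1$ pairs, including itself.
Since $L(2d+1)\le K$,
\[
|\cS|\ge\frac{(3K)^L}{L!}\ge q(K/L)^L .
\]
By Lemma~\ref{lem:equal}, there are disjoint sets $A_1,\dots,A_r\subseteq U$
and an element $z\in\ff$ such that each $A_c$ consists of at least two pairwise
compatible words, and
\begin{equation}\label{eq:groups}
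\sum_{w\in A_c}z_w=z,\qquad c=1,\dots,r .
\end{equation}

Let $A=A_1\cup\dots\cup A_r$. Let $\Gamma$ be the graph whose vertices are the
pieces of the words of $A$, where two pieces are adjacent if they contain
clashing entries. Its classes are the bundles. Forbid color $c$ for a piece
that clashes with the residue of a word of $A_c$. The two properties in
Lemma~\ref{lem:select} give the hypotheses of Lemma~\ref{lem:color}. Take the
resulting coloring.

Let $w'_c$ be the union of the residues of the words of $A_c$ and of all pieces
of color $c$. This set has no clashes. It contains one piece from each bundle
of each word of $A$. By \eqref{eq:residue} and~\eqref{eq:groups},
\[
\sigma(w'_c)=-r\sum_{w\in A_c}z_w+\sum_{w\in A}z_w=-rz+rz=0 .
\]
The sets $w'_1,\dots,w'_r$ partition the entries of the words of $A$. So at
most $r$ words can replace the $|A|\ge2r$ words of $A$. This contradicts the
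choice of $\cW$.
\end{IEEEproof}

It remains to remove the restriction on the load.

\begin{lemma}\label{lem:load}
Let $E$ have load at most $\Delta$, where $\Delta>12L$ is an integer. If $E$
has a decomposition, then it can be partitioned into at most
$\lceil\Delta/L\rceil$ sets, each of which has load at most $12L$ and has a
decomposition.
\end{lemma}

\begin{IEEEproof}
Decompose $E$ into words with at most $D\le q$ entries. Put $h=12L$ and
$t=\lceil\Delta/L\rceil$. Assign the words to $t$ sets independently and
uniformly. For each position, and each $h+1$ words that occupy it, consider the
event that these words all go to the same set. Its probability is $t^{-h}$. It
shares a word with at most $(h+1)q\binom{\Delta}{h}$ events, including itself.
We have
\[
\mathrm{e}\,t^{-h}(h+1)q\binom{\Delta}{h}
\le\mathrm{e}\,(12L+1)\,2^L\Big(\frac{\mathrm{e}}{12}\Big)^{12L}<1 .
\]
By the local lemma, some assignment avoids all these events.
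\end{IEEEproof}

\subsection{Words that cannot be merged}

For the lower bound, we construct $N$ words, any two of which clash, and choose
their values so that no rearrangement helps. Giving each word a counter of its
own would cost about $\log N$ bits per word. To bring the cost down to a
constant over prime fields, we separate the words in stages along a binary
tree. Words that have already been separated can share their counters. As in
Behrend's construction~\cite{Behrend}, extremality is used to force all terms
of an average to be equal.

Let $b\ge1$ be the largest power of two with $b^3<p$.

\begin{lemma}\label{lem:lower}
Let $N=2^h$ with $h\ge1$, and suppose that
\begin{equation}\label{eq:room}
\frac{48N}{\log p}+\frac{4Nh}{b}<\nu .
\end{equation}
Then there is a set $E$ of entries over $\ff$, of load two, that decomposes
into $N$ words and has the following property. For every $k\ge1$, every
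decomposition of the set consisting of $k$ copies of each entry of $E$ has at
least $kN$ words.
\end{lemma}

\begin{IEEEproof}
\emph{The entries.} Let $V=\{0,\dots,N-1\}$. For each $u\in V$ there is one
entry, the \emph{tag} of $u$, with a position of its own. For each ordered pair
of distinct $u,v\in V$ there is an entry $(u,v)$, with position $\{u,v\}$. The
load is two.

We first assign integer vectors to the entries. A \emph{dyadic interval} is a
subset of $V$ of the form $\{is,\dots,is+s-1\}$, where $s$ is a power of two.
Let $X$ be such an interval with $s<N$. Let $X'$ be its sibling, so that
$X\cup X'$ is a dyadic interval of size $2s$. The entries $(u,v)$ with $u\in X$
and $v\in X'$ are the \emph{$X$-entries}. Each entry other than a tag is an
$X$-entry for exactly one $X$.

Put $\beta=\min\{s,b\}$ and $t=s/\beta$. Reserve $4t-1$ coordinates for $X$,
with unit vectors
\[
\ba_y,\ \ba''_y\quad(0\le y<t),\qquad \ba'_x\quad(0\le x<2t-1).
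\]
When working with $X$, identify each of $X$ and $X'$ with $\{0,\dots,s-1\}$.
Write $u=\beta u_1+u_0$ with $0\le u_0<\beta$, and similarly for $v$. The
$X$-entry $(u,v)$ gets the vector
\begin{equation}\label{eq:vector}
\ba_{v_1}+\ba'_{u_1+v_1}+u_0\,\ba''_{v_1}.
\end{equation}
Finally, the tag of $u\in V$ gets minus the sum of the vectors of all $N-1$
entries $(u,v)$.

\smallskip
\emph{The values.} We construct an additive map $\varphi$ from the integer
vectors to $\ff$ with the following property.
\begin{itemize}
\item[($*$)] If $\varphi$ vanishes on the sum of the vectors of some distinct
entries, then every coordinate of this sum is divisible by $p$.
\end{itemize}
Each coordinate of an interval with $s>b$ is reduced modulo $p$ into its own
copy of $\ff_p$. This takes at most $4Nh/b$ copies.

An interval with $s\le b$ has three coordinates. In a sum over distinct
entries, each of them has absolute value at most $s^3$. Indeed, all the
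positive contributions add up to at most $s^3$, and the negative ones have the
same total size. Give these coordinates the radix $s^3+1\le p$. The product of
all radices is at most $2^{24N}$, since
\[
\sum_{j\ge0}3(3j+1)\frac{N}{2^j}=24N .
\]
Collect these coordinates into groups in any order, starting a new group
whenever the product of the radices would exceed $p$. Two consecutive groups
have joint product greater than $p$. Hence there are at most $1+48N/\log p$
groups. Map a group with radices $\rho_1,\rho_2,\dots$ into its own copy of
$\ff_p$ by
\[
(x_1,x_2,x_3,\dots)\mapsto x_1+\rho_1x_2+\rho_1\rho_2x_3+\cdots \pmod p .
\]
If $|x_i|<\rho_i$ for all $i$, then the integer on the right has absolute value
less than $p$, and it vanishes only when all $x_i$ do.

By~\eqref{eq:room}, the number of copies of $\ff_p$ used is less than $\nu+1$.
So their product embeds in the additive group of $\ff$, and we obtain $\varphi$
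satisfying ($*$). The value of an entry is the image of its vector. It is
nonzero by ($*$), because each vector has a coordinate equal to $\pm1$. (For
the tag of $u$, take the interval $\{u\}$.) The tag of $u$ and the entries
$(u,v)$ form a word, so $E$ decomposes into $N$ words.

\smallskip
\emph{The bound.} Consider a decomposition of $k$ copies of $E$. A word
contains at most one copy of each entry, so ($*$) applies to it. We prove, by
induction on the size of the dyadic interval $X$, that no word contains two
tags from $X$. For $X=V$ this gives the lemma, as there are $kN$ tags. For
$|X|=1$ it holds because these tags share a position.

Suppose that it holds for $X$, where $|X|=s<N$. We claim that a word with the
tag of $u\in X$ contains all the $X$-entries $(u,v)$. Exactly $ks$ words
contain a tag from $X$. Let $w$ be one of them, with the tag of $u$. In the
coordinates of $X$, this tag contributes
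\begin{equation}\label{eq:tag}
-\beta\sum_{y=0}^{t-1}\big(\ba_y+\ba'_{u_1+y}+u_0\,\ba''_y\big).
\end{equation}
The only other contributions come from the $X$-entries $(u',v)$ of $w$. We
compare \eqref{eq:vector} with \eqref{eq:tag} in each of the three kinds of
coordinates.

By the coordinate $\ba_y$, the number of these entries with $v_1=y$ is
congruent to $\beta$ modulo $p$. Since $\beta<p$, it is at least $\beta$. This
holds for each of the $ks$ words, and only $ks\beta$ such entries exist. So the
number is exactly $\beta$. In particular, $w$ has exactly $s$ $X$-entries.

By the coordinates $\ba'_x$, for each $x\in\{u_1,\dots,u_1+t-1\}$ at least
$\beta$ of these entries have $u'_1+v_1=x$. As $s=t\beta$, each of these values
occurs exactly $\beta$ times, and no other value occurs. Subtracting the sum of
the $v_1$ gives $\sum u'_1=su_1$.

By the coordinate $\ba''_y$, the sum of $u'_0$ over the $\beta$ entries with
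$v_1=y$ is congruent to $\beta u_0$ modulo $p$. Both numbers lie in
$[0,\beta^2)$, and $\beta^2<p$, so they are equal. Hence $\sum u'_0=su_0$.

It follows that the first indices $u'$ of the $s$ $X$-entries of $w$ have
average $u$. So the $k$ words with the tag of $s-1$ contain only $X$-entries
with first index $s-1$, and they use all $ks$ of them. The same then holds for
$s-2$, and so on down to $0$. Thus $w$ contains $s$ distinct $X$-entries with
first index $u$, which proves the claim.

Now apply the claim to both $X$ and $X'$. A word with the tags of $u\in X$ and
$v\in X'$ would contain both $(u,v)$ and $(v,u)$, which clash. So no word
contains two tags from $X\cup X'$, and the induction is complete.
\end{IEEEproof}

\subsection{Bounds on the degree}

We can now prove the two main theorems.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every finite field $\ff_q$,
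every parity-check matrix $\bH$ over $\ff_q$, and every nonzero pseudocodeword
matrix $\bF$ of $\bH$,
\[
M(\bF)\le C\,L^3(\log L)^2\,\Delta(\bF).
\]
\end{theorem}

\begin{IEEEproof}
Put $\Delta=\Delta(\bF)$. Each $E_j$ has a decomposition and has load at most
$\Delta$. If $\Delta\le12L$, apply Lemma~\ref{lem:reduce} to $E_j$. Otherwise,
apply it to each of the at most $2\Delta/L$ sets given by
Lemma~\ref{lem:load}. In both cases, $E_j$ decomposes into at most
$24\cdot384K^2\Delta/d$ words. This number exceeds $\Delta$, and
$K^2/d=1176\,C_0^2L^3(\log L)^2$. Lemma~\ref{lem:words} completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For $q=p^\nu$, put
\[
\lambda_q=\frac{\log q}{192+32\,p^{-1/3}\log p\,\log L}.
\]
There are a single all-ones check $\bH$ over $\ff_q$ and a nonzero
pseudocodeword matrix $\bF$ of $\bH$ such that
\[
M(k\bF)\ge\lambda_q\,\Delta(k\bF)\quad\mbox{for all integers }k\ge1 .
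\]
In particular, $\gamma_q=\Omega(\log q/\log\log q)$ as $q\to\infty$ through
prime powers, and $\gamma_q=\Omega(\log q)$ as $q\to\infty$ through primes.
\end{theorem}

\begin{IEEEproof}
If $\lambda_q\le1$, then any nonzero pseudocodeword matrix will do. Otherwise,
let $N=2^h$ satisfy $2\lambda_q\le N<4\lambda_q$. Then $1\le h\le\log L$. Since
$(2b)^3\ge p$, we get
\begin{align*}
N\Big(48+\frac{4h\log p}{b}\Big)
&\le N\big(48+8p^{-1/3}\log p\,\log L\big)\\
&<\log q ,
\end{align*}
which is~\eqref{eq:room}. Let $\bF$ count the entries of the set $E$ of
Lemma~\ref{lem:lower}. By Lemma~\ref{lem:words}, it is a pseudocodeword matrix
of the all-ones check, and $M(k\bF)\ge kN$. Also $\Delta(k\bF)=2k$, which gives
the inequality. The last assertions hold because $p^{-1/3}\log p$ is bounded,
and $p^{-1/3}\log p\,\log L$ is bounded when $q=p$.
\end{IEEEproof}

The lower bound persists for all multiples of $\bF$. It therefore reflects the
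shape of the fundamental polytope, as the following consequence makes precise.

\begin{corollary}
Let $\varrho_q$ be the largest number such that, for every $\bH$ over $\ff_q$,
every $\bZ\in\cK(\bH)$ with $\Delta(\bZ)\le\varrho_q$ belongs to $\cP(\bH)$.
Then
\[
\frac{1}{C\,L^3(\log L)^2}\le\frac1{\gamma_q}\le\varrho_q\le\frac1{\lambda_q}.
\]
\end{corollary}

\begin{IEEEproof}
A nonzero $\bZ\in\cK(\bH)$ with $\Delta(\bZ)\le1/\gamma_q$ is a limit of
matrices $k\bF/M$, where $\bF$ is a pseudocodeword matrix and $k,M$ are
positive integers with $\gamma_q\Delta(k\bF)\le M$. Disjoint copies of a cover
show that $k\bF$ is a pseudocodeword matrix. Then $M(k\bF)\le M$, so by
Lemma~\ref{lem:words} it occurs in an $M$-cover. Hence $\bZ\in\cP(\bH)$.

Now take $\bH$ and $\bF$ from Theorem~\ref{thm:lower}. Since $\bH$ is a single
all-ones check, Lemma~\ref{lem:words} shows that $\cP(\bH)$ is the convex hull
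of the matrices of its codewords, and that each of its rational points is a
normalized matrix. Suppose that $\theta\bF\in\cP(\bH)$ for a rational
$\theta>0$. After taking disjoint copies of a cover, we have $\theta=k/M$ for
integers $k,M$ such that $k\bF$ occurs in an $M$-cover. Hence
$\Delta(\theta\bF)=\Delta(k\bF)/M\le1/\lambda_q$.
\end{IEEEproof}

For fixed $p$ and growing $\nu$, Lemma~\ref{lem:greedy} and
Theorem~\ref{thm:lower} place $\gamma_{p^\nu}$ between constant multiples of
$\nu/\log\nu$ and $\nu$. For prime $q$, the two theorems place $\gamma_q$
between a constant multiple of $\log q$ and $(\log q)^{3+o(1)}$. The exact
order of growth remains open in both cases.

\end{document}
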